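# Approaching M = K: Polynomial-Time Compressed Sensing with Restricted Boltzmann Machine Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a $K$-sparse signal in $\mathbb R^N$ from $M$ i.i.d. Gaussian measurements, when a binary restricted Boltzmann machine with $H$ hidden units describes its support. The non-zero values are i.i.d. and sub-Gaussian, with a bounded density. For $K=\Theta(N)$ and arbitrary weights of polynomial size, we give a polynomial-time algorithm that reconstructs the signal exactly from
$$M=K+\tilde O\big(K^{1/3}H^{2/3}+V\big)$$
noiseless measurements. Here $V$ is the negative log-likelihood of the support given the hidden units, and we assume $H+V\le N/\mathrm{polylog}\,N$. The algorithm is also stable: under Gaussian noise and an i.i.d. off-support tail of known energy, its error is within a logarithmic factor of the support oracle's. Assuming the bipartite planted clique conjecture for non-uniform algorithms, we show that stable polynomial-time reconstruction cannot improve the term $K^{1/3}H^{2/3}$ by a power of $N$. The hard instances have $K/N\to1$, and exhaustive search solves them with $K+O(H)$ measurements.

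## I. Introduction

Compressed sensing (CS) seeks a $K$-sparse vector from $M$ linear measurements [1]. A decoder that is told the support needs only $M=K$. Without this information, and with an i.i.d. Gaussian matrix, the transitions of $\ell_1$ minimization and approximate message passing (AMP) lie a constant fraction of $N$ above that line [2], [3]. Spatial coupling closes the gap by changing the matrix [3], [4].

One can instead change the prior. Tramel, Drémeau and Krzakala [5] modeled the support with a binary restricted Boltzmann machine (RBM), and Tramel, Manoel, Caltagirone, Gabrié and Krzakala [6] extended the model to the values. In the experiments of [6], the support model alone brings the transition almost onto $M=K$. This suggests a question. *How many measurements beyond $K$ does an efficient decoder need when it is given an RBM for the support?* Trained weights are not random, so we ask for a guarantee that holds for arbitrary weights.

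Existing theory does not resolve $M-K$. Model-based CS uses a constant multiple of $K$ measurements and needs an exact or approximate projection onto the model [7], [8], whereas inference in an RBM is intractable in general [9]. Modified CS approaches $M=K$ once an accurate support estimate has been supplied [10]. For generative priors [11], efficient guarantees such as [12] and sharp asymptotics such as [13] concern random networks. We know of no earlier polynomial-time guarantee with $M=(1+o(1))K$ Gaussian measurements for RBMs with arbitrary weights.

In this work, we take $K=\Theta(N)$ and i.i.d. non-zero values. When the hidden units nearly determine the support, we prove that an excess of $K^{1/3}H^{2/3}$ suffices, up to logarithms. Under a planted clique hypothesis, this exponent is optimal in the worst case for stable reconstruction.

The exponent comes from alternating two steps, in the spirit of iterative support detection [14]. A support estimate with $k$ errors gives a linear estimate whose entries are accurate to about $\sqrt{k/K}$, even when $k\gg M-K$. Thresholding it mislabels about $\Phi=\sqrt{kK}$ small non-zero entries. These sit at random positions, so the RBM can reduce them to about $\sqrt{H\Phi}$ errors. The map $k\mapsto (H\sqrt{kK})^{1/2}$ has fixed point $K^{1/3}H^{2/3}$. The square root in the second step is related to the computational gap for halfspaces with label noise found in [15].

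## II. Background

We observe $y=Fx+w$, where $F\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1)$ entries and $w\sim\mathcal N(0,\Delta I)$. We write $F_i$ for a column and $F_A$ for a set of columns. The support $S$ has indicator $s\in\{0,1\}^N$. With hidden units $h\in\{0,1\}^H$, the RBM is
$$P(s,h)\propto e^{s^TWh+b\cdot s+b'\cdot h}.$$
Let $t_i(h)=b_i+(Wh)_i$ and $L_i(t)=\log(1+e^t)-s_it\ge0$. For a hidden state $h^*$, set
$$V=-\log P(s\mid h^*)=\sum_iL_i(t_i(h^*)).$$
When $(s,h^*)$ is drawn from the RBM, the mean of $V$ is the conditional entropy of the support.

Given $S$, the entries of $x$ are independent, with law $\nu$ on $S$ and $\nu_0$ off $S$. The law $\nu$ is fixed, known and sub-Gaussian, and has a bounded density. Gaussian and truncated Gaussian laws qualify. The law $\nu_0$ is arbitrary, and exact sparsity is the case $\nu_0=\delta_0$. Put
$$E=M-K,\qquad \gamma(A)=\Delta+\|x_{A^c}\|^2,\qquad \ell=\log(NB),$$
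where $B\ge1$ bounds the entries of $W$ and $b$.

For fixed $x$ and a fixed set $A$ with $|A|<M$, least squares on $A$ satisfies the classical identities in law
$$\|y-F_AF_A^+y\|^2\sim\gamma(A)\chi^2_{M-|A|},\qquad \|F_A^+y-x_A\|^2\sim\gamma(A)\frac{\chi^2_{|A|}}{\chi^2_{M-|A|+1}}.\tag{1}$$
The support oracle therefore has error of order $K\gamma(S)/E$.

Exhaustive search matches the oracle once $C(H+V+\log N)\le E\le K$. Indeed, at most $2^He^V$ sets of size $K$ have likelihood at least $e^{-V}$ under some hidden state. By (1) and a union bound, the one with the smallest residual has $\gamma(A)\le C\gamma(S)$ and error at most $CK\gamma(S)/E$.

**Theorem 1.** *There is a randomized polynomial-time algorithm with input $(F,y,W,b,K,\Gamma)$ and the following property. Let $S$ be any set of size $K$ and $h^*$ any hidden state, and suppose that*
$$\ell^{17}\Big(K^{1/3}H^{2/3}+\frac{NH}{K}+V\Big)\le M-K\le \frac{K}{\ell^{10}}.\tag{2}$$
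*Then, with probability $1-o(1)$ as $N\to\infty$, the bound $\gamma(S)\le\Gamma$ implies*
$$\|\hat x-x\|^2\le C\ell\,\frac{K}{M-K}\,\Gamma.\tag{3}$$
*In particular, reconstruction is exact for an exactly sparse signal with $\Delta=\Gamma=0$.*

The first term in (2) dominates the second when $K\ge N^{3/4}H^{1/4}$. Measurements above the upper limit in (2) can be discarded.

For the converse, let $\mathsf Q$ be the uniform law on $\{0,1\}^{n\times d}$. Let $\mathsf P$ be obtained from it by setting a uniformly random $u\times p$ submatrix to ones. We use the non-uniform version of [16, Conjecture 2.3].

**Conjecture (bipartite planted clique).** *If $n$ and $d$ are polynomially related, $u=o(\sqrt n)$ and $p=o(\sqrt d)$, then no randomized polynomial-time test with polynomial advice distinguishes $\mathsf P$ from $\mathsf Q$ with error tending to zero.*

**Theorem 2.** *Assume the conjecture, and fix $0<\mathsf h<\mathsf e<(1+2\mathsf h)/3$. There is $\epsilon>0$ for which the following holds. For each $N$ there are a distribution over RBMs with $H\le N^{\mathsf h}$ and parameters of polynomial size, a number $K=N-o(N)$, a law $\nu_0$ and a number $\Gamma>0$. Draw $(s,h^*)$ from the RBM, and take $\nu=\mathcal N(0,1)$, $\Delta=0$ and $M=K+\lfloor N^{\mathsf e}\rfloor$. Then:*

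1. *With probability $1-o(1)$, we have $|S|=K$, $V\le1$ and $\gamma(S)\le\Gamma$.*
2. *No polynomial-time algorithm, given the RBM and $(F,y,K,\Gamma)$, achieves $\|\hat x-x\|^2\le N^{\epsilon}K\Gamma/(M-K)$ with probability at least $1/2$ for all large $N$.*

We work with real arithmetic and treat elementary functions, Gaussian sampling and matrix decompositions as exact. Constants $c,C>0$ depend only on $\nu$, and all $o(\cdot)$ terms are uniform under (2).

## III. Linear Estimation near the M = K Transition

In Sections III–V we assume (2) and work on the event $\gamma(S)\le\Gamma$. With probability $1-o(1)$, for $g\sim\nu$,
$$\|x_S\|^2=(1+o(1))K\,\mathbb Eg^2,\qquad N^{-2}\le|x_i|\le C\sqrt\ell\quad(i\in S).\tag{4}$$
If $\Gamma\ge E$, then $\hat x=0$ satisfies (3). We therefore assume $\Gamma<E$.

Let $r_*=\lceil\max(8E,\sqrt{\ell K\Gamma})\rceil\le K/\ell^4$. The *scales* are $r=r_*,2r_*,4r_*,\dots$, ending with the first that is at least $K/\ell^3$. To each scale we attach
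$$k=r/\ell^2,\qquad \tau^2=r\ell^{3/2}/K.$$
Note that $\tau=o(1)$ and $\Gamma\le rk\ell/K$. Call $A$ *admissible* at scale $r$ if
$$|A\triangle S|\le k,\qquad\gamma(A)\le r^2/K.$$

Let $\Pi$ project onto the eigenvectors of the $r$ smallest eigenvalues of $F_AF_A^T$. We invert $F_A$ away from these directions, and use the directions themselves to look outside $A$:
$$a_A=F_A^+(I-\Pi)y,\qquad a_{A^c}=r^{-1}F_{A^c}^T\Pi y.\tag{5}$$
If a tie makes $\Pi$ ambiguous, set $a=0$. For admissible $A$ this has probability zero.

**Lemma 1.** *With probability $1-o(1)$, at every scale, for every admissible $A$ and every set $I$ with $|I|\le k$,*
$$\|(a-x)_A\|^2\le Cr,\qquad\|(a-x)_I\|^2\le Crk\ell/K.$$

*Proof.* Szarek [17] proved that, for a standard Gaussian $M\times M$ matrix $G$ and $j\le M/2$, the $j$th smallest eigenvalue of $GG^T$ lies in $[cj^2/M,Cj^2/M]$ with probability at least $1-Ce^{-cj^2}$. Form $G$ by appending $E$ independent columns to $F_S$. For admissible $A$, the matrix $F_AF_A^T-GG^T$ has rank at most $E+k\le r/4$. By interlacing, with probability $1-o(1)$ the eigenvalues $\xi_1\le\dots\le\xi_M$ of all these matrices $F_AF_A^T$ satisfy
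$$\xi_r\le Cr^2/K,\qquad \xi_j\ge cj^2/K\quad(j\ge r).\tag{6}$$

Condition on $x$ satisfying (4), and fix $A$ and $I$. There are at most $e^{3k\ell}$ such pairs at each scale. On (6), each bound below fails with probability at most $Ce^{-4k\ell}$, so a union bound will finish the proof.

*On $A$.* Write $y=F_Ax_A+\zeta$, where $\zeta\sim\mathcal N(0,\gamma(A)I)$ is independent of $F_A$. Then
$$a_A-x_A=-Qx_A+F_A^+(I-\Pi)\zeta,$$
where $Q$ projects onto a uniformly random subspace of $\mathbb R^A$ of dimension $|A|-M+r\le2r$. Both $|A|$ and $\|x_A\|^2$ are of order $K$, so $\|Qx_A\|^2\le Cr$. Given $F_A$, the second term is Gaussian. By (6), its covariance has trace at most $Cr$ and norm at most $C$, so its squared norm is at most $Cr$. This proves the first claim.

The law of $a_A-x_A$ is invariant under rotations fixing $x_A$. Write it as $\alpha x_A+e$ with $e\perp x_A$. Then $\alpha^2\le Cr/K$, and $\|x_I\|^2\le Ck\ell+\Gamma\le Ck\ell$. The direction of $e$ is uniform in $x_A^\perp$, so $\|e_{I\cap A}\|^2\le C\|e\|^2k\ell/K$. This gives the second claim on $I\cap A$.

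*Off $A$.* In an orthonormal basis of the range of $\Pi$, the matrix $X=\Pi F_{A^c}$ is standard Gaussian with $r$ rows. Write $x_{A^c}=\varrho v$, with $\|v\|=1$ and $\varrho^2\le r^2/K$. Then $\Pi y=\varrho Xv+\zeta'$, where $\zeta'=\Pi F_AQx_A+\Pi w$ is independent of $X$. By (6), $\|\zeta'\|^2\le Cr^3/K$.

The component of $a_{A^c}-x_{A^c}$ along $v$ is
$$\varrho\big(\|Xv\|^2/r-1\big)+Xv\cdot\zeta'/r,$$
which has size at most $C\sqrt{rk\ell/K}$. Given $Xv$ and $\zeta'$, the remaining component is an isotropic Gaussian in $v^\perp$ with variance $\|\Pi y\|^2/r^2\le Cr/K$. Its restriction to $I$ has squared norm at most $Crk\ell/K$. ∎

## IV. Support Inference for an Arbitrary RBM

We next construct a routine $\mathrm{Prune}(T,z,\theta)$. It receives a set $T$, noisy support labels $z\in\{0,1\}^N$ and a threshold $\theta$, and returns a subset of $T$ close to $S\cap T$.

The routine uses exponential weights for the logistic loss [18], [19] and the unbiased label correction of [20]. Each example is rescaled by the current spread of its field, so that $B$ enters only through a logarithm. Related rescalings appear in noisy halfspace learning [21], [22].

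Draw once a uniformly random ordering of $[N]$. Each call consumes the next $2n$ indices, where $n=\lceil N/\ell^2\rceil$, and **reads $z$ only at those indices**. There will be at most $2\ell$ calls, so the last half $U_\infty$ of the ordering is never consumed.

Let $\mathcal T$ consist of $\emptyset$, $[N]$ and all intersections of at most $2\ell$ sets $\{i:t_i(h)\ge0\}$, $h\in\mathbb R^H$. Counting faces of a hyperplane arrangement gives $\log|\mathcal T|\le CH\ell^2$. Chernoff and Bernstein bounds remain valid for sampling without replacement [23]. Hence, with probability $1-o(1)$, for all $T,T'\in\mathcal T$ and all scales,
$$|D|\le4|D\cap U_\infty|+CH\ell^2\quad\text{for }D=T'\triangle(S\cap T),\tag{7}$$
$$\#\{i\in S\setminus T:|x_i|\le2\tau\}\le C\tau|S\setminus T|+CH\ell^2.\tag{8}$$
The second bound uses the bounded density of $\nu$.

**The routine.** A constant $c_0\in(0,1/4]$ is fixed in Section V. Enumerate all fractions $\hat\mu_0,\hat\mu_1\in[0,1]$ with denominators at most $N$ and $\hat\mu_1-\hat\mu_0\ge2c_0$, and all steps $\eta=c_02^{-j}$ with $1\le j\le\log_2N$. For each triple, start from the uniform law $\pi_1$ on $[0,1]^H$ and pass through the first $n$ indices.

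At step $m$, let $\bar t_i$ and $\varsigma_i$ be the mean and standard deviation of $t_i$ under $\pi_m$. Compute $\hat h$ and weights $\lambda_i$ such that, for all $i$,
$$|t_i(\hat h)-\bar t_i|\le\varsigma_i/10,\qquad 1/4\le\lambda_i\max(1,\varsigma_i)\le1.\tag{9}$$
Record the candidate $T_m=\{i\in T:t_i(\hat h)\ge0\}$. Then take the next index $i$. If $i\notin T$, keep $\pi_m$. Otherwise put $\tilde s=(z_i-\hat\mu_0)/(\hat\mu_1-\hat\mu_0)$ and
$$\pi_{m+1}(h)\propto\pi_m(h)\exp\!\big(-\eta\lambda_i[\log(1+e^{t_i(h)})-\tilde s\,t_i(h)]\big).\tag{10}$$
Finally, among $T$ and all recorded candidates, return the set $T'$ that maximizes
$$Y(T')=\sum_i \mathbf 1\{i\in T'\}(z_i-\theta),$$
where the sum runs over the other $n$ indices.

Every $\pi_m$ is log-concave. A real log-concave variable with standard deviation $\varsigma>0$ has density at most $1/\varsigma$. It lies on each side of its mean with probability at least $1/e$, and deviates from the mean by more than $v\varsigma$ with probability at most $e^{1-v}$ [24].

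Moreover, a log-concave density on the cube whose logarithm has oscillation $(NB)^{O(1)}$ can be sampled to total variation $\delta$ with $\mathrm{poly}(H,\ell,\log(1/\delta))$ evaluations [25]. Empirical moments of polynomially many samples therefore give (9) throughout, except with probability $1/N$. In the analysis we replace any estimate that violates (9) by its exact value.

Let $U_1$ and $U_0$ be the unconsumed indices of $S\cap T$ and $T\setminus S$ at the start of a call.

**Lemma 2.** *Condition on $T$ and the consumed indices, and suppose that the remaining ordering is uniform and independent of $z$. Suppose that the labels on $U_0$ and $U_1$ are uniformly distributed subject to having means $\mu_0$ and $\mu_1$. Assume that $\mu_1\ge\theta+c_0$, and that either $\mu_0\le\theta-c_0$ or $|U_0|\le\kappa$. Let $\Phi=\mu_0|U_0|+(1-\mu_1)|U_1|$ count the wrong labels. Then, with probability $1-O(\ell^{-2})$, the event (7) implies*
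$$|T'\triangle(S\cap T)|\le C\kappa+C\ell^5\big(V+H+\sqrt{H\Phi}\big).\tag{11}$$

*Proof.* For $j$ draws from a two-color urn of size $J$, sampling with and without replacement differ by at most $4j/J$ in total variation [26]. The call reads an expected fraction $O(\ell^{-2})$ of each of $U_0$ and $U_1$. At a cost $O(\ell^{-2})$ in probability, we may thus take the labels it reads to be independent Bernoulli variables with means $\mu_{s_i}$.

*A good candidate exists.* If $|U_0|\le\kappa$, then $T$ itself satisfies (11), by (7). Otherwise consider a run with $\hat\mu_0=\mu_0$ and $\hat\mu_1=\mu_1$. Given the past and the index $i\in T$, the error $e=\tilde s-s_i$ is centered and $|e|\le1/(2c_0)$. Its variances sum over $U_0\cup U_1$ to at most $C\Phi$.

Let $Z_m$ be the $\pi_m$-average of the update factor in (10), divided by the value of that factor at $h^*$. Set $Z_m=1$ for a skipped index. With $t_i^*=t_i(h^*)$, Cauchy–Schwarz gives
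$$\log Z_m\le\tfrac12\log\mathbb E_{\pi_m}e^{-2\eta\lambda_iL_i(t_i)}+\tfrac12\log\mathbb E_{\pi_m}e^{2\eta e\lambda_i(t_i-\bar t_i)}+\eta L_i(t_i^*)+\eta e\lambda_i(\bar t_i-t_i^*).\tag{12}$$
The last term has mean zero. The second is at most $C\eta^2e^2$ by the log-concave tail bound, since $2\eta|e|\le1/2$ and $\lambda_i\varsigma_i\le1$.

The first term is never positive. We claim that it is at most $-c\eta$ when $i\in D_m:=T_m\triangle(S\cap T)$. By symmetry, take $s_i=0$ and $t_i(\hat h)\ge0$. With $\pi_m$-probability at least $1/e-1/5$, we have $t_i\ge\bar t_i+\varsigma_i/5\ge\varsigma_i/10$. On that event $L_i(t_i)\ge\max(1,\varsigma_i)/10$, so $\lambda_iL_i(t_i)\ge1/40$. This proves the claim.

The product $\prod_mZ_m$ is the $\pi_1$-average of the product of all update factors, relative to its value at $h^*$. Shrink the cube toward $h^*$ by the factor $(NB)^{-2}$. On the smaller cube this ratio is bounded below by a constant. Hence $\sum_m\log Z_m\ge-CH\ell$.

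Each new index is uniform on a set that contains $U_\infty$ and has between $N/2$ and $N$ elements. Summing (12) and taking expectations gives
$$\frac{c\eta n}{N}\,\mathbb E\min_m|D_m\cap U_\infty|\le CH\ell+\frac{Cn}{N}\big(\eta V+\eta^2\Phi\big).$$
For the best step in the grid, the expectation is at most $C(V+H\ell^3+\sqrt{H\ell^3\Phi})$. Markov's inequality and (7) now give a candidate satisfying (11), except with probability $\ell^{-2}$.

*A good candidate is selected.* For a candidate $T'$ with error set $D$, the difference $Y(S\cap T)-Y(T')$ is a sum of terms
$$\mathbf 1\{i\in D\}(2s_i-1)(z_i-\theta).$$
These are bounded by one. Given $i\in D$, their mean is at least $c_0$, apart from at most $\kappa$ exceptional indices. Let $U'\supseteq U_\infty$ be the pool from which the second batch is drawn. There are $O(N^6)$ candidates, so Bernstein's inequality shows that, with probability $1-O(1/N)$, all of them satisfy
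$$c\ell^{-2}|D\cap U'|-C\ell^{-2}\kappa-C\ell\le Y(S\cap T)-Y(T')\le C\ell^{-2}|D|+C\ell.$$
Comparing the maximizer with the good candidate and applying (7) gives (11). ∎

## V. Implementation

For independent $Z\sim\mathcal N(0,1)$ and $g\sim\nu$, let
$$\theta_0=\Pr(|Z|>1),\qquad\theta_1=\Pr\big(|Z+g/\sqrt{\mathbb Eg^2}|>1\big)>\theta_0.$$
Set $c_0=(\theta_1-\theta_0)/4$ and $k_0=\sqrt{EK}/\ell^3$. By (2), $\ell^2E\le k_0\le K/\ell^8$.

The algorithm keeps two sets. The set $T$ is inferred from the RBM and only shrinks. The working set $A$ also contains the large entries that $T$ has lost.

**Algorithm 1: Reconstruction with an RBM support prior**

1. Set $z_i=\mathbf 1\{|F_i\cdot y|>\|y\|\}$, then $T\leftarrow\mathrm{Prune}([N],z,(\theta_0+\theta_1)/2)$ and $A\leftarrow T$.
2. For each scale $r>r_*$, in decreasing order:
   - Compute $a$ from (5) and set $z_i=\mathbf 1\{|a_i|>\tau\}$.
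   - If $k\le8k_0$, set $T\leftarrow\mathrm{Prune}(T,z,1/2)$.
   - Set $A\leftarrow T\cup\{i:z_i=1\}$.
3. If $r_*>8E$, compute (5) at scale $r_*$ and output $a_A$, padded with zeros.
4. Otherwise, let $k=8E/\ell^2$. Project out the columns $F_A$ and run basis pursuit denoising on the rest. Add the $k$ largest entries of its solution to $A$, and output least squares on $A$.

Every round reuses the same measurements. The following symmetry is what allows this.

**Lemma 3.** *At each call of Prune, condition on the indices, labels and coins read by earlier calls, and on the current label means on $U_0$ and $U_1$. Then the distributional assumptions of Lemma 2 hold.*

*Proof.* The earlier transcript determines $T$, $U_0$ and $U_1$. Fix its value, and permute the pairs $(F_i,x_i)$ within $U_0$ and within $U_1$. This preserves their joint law and leaves $y$ unchanged. It also preserves every earlier set $T$, since each contains $U_0\cup U_1$.

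The initial labels and the estimate (5) are equivariant under permutations. By induction over the earlier steps, each $A$, $a$ and $z$ is permuted accordingly. The labels that were actually read lie at fixed indices, so the transcript is unchanged. The current labels are therefore conditionally exchangeable within $U_0$ and within $U_1$. The unread part of the ordering has not been used, so it remains uniform and independent. ∎

**Proof of Theorem 1.** By Lemma 3 and a union bound over at most $2\ell$ calls, we may assume that (11) holds whenever the conditions on $\mu_0$, $\mu_1$ and $\kappa$ do. We also assume (4), (7), (8) and the conclusion of Lemma 1.

*Initialization.* Put $v=\|x\|^2+\Delta$. Given $x$ and $y$,
$$F^Ty/\|y\|\sim\mathcal N\big(\|y\|x/v,\ I-xx^T/v\big).$$
This vector can be written as $Z+\alpha x$, where $Z$ is standard Gaussian and independent of $x$, and $\alpha=(\mathbb Eg^2)^{-1/2}+o(1)$ in probability. Thus $\mu_1=\theta_1+o(1)$.

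Take $\kappa=k_0/\ell$. If $N-K>\kappa$, then $\|x_{S^c}\|^2<E=o(N-K)$, and so $\mu_0=\theta_0+o(1)$. Lemma 2 therefore applies with $\Phi\le N$. Since $\sqrt{NH}\le\sqrt{EK}\,\ell^{-17/2}$, it gives $|T\triangle S|=o(k_0)$. Also $\gamma(T)\le\Gamma+Ck_0\ell\le CK/\ell^7$. Hence $A=T$ is admissible at the largest scale.

*One round.* Suppose that $A$ is admissible at scale $r$ and $|T\triangle S|\le k_0$. Let
$$\mathcal B=\{i:|a_i-s_ix_i|>\tau\}.$$
By Lemma 1 and $\Gamma\le rk\ell/K$, any set of at most $k$ entries of $(a_i-s_ix_i)$ has squared norm at most $Crk\ell/K$. It follows that $|\mathcal B|\le Ck/\sqrt\ell$.

A wrong label lies either in $\mathcal B$ or at an index of $S$ with $|x_i|\le2\tau$. By (8) with $T=\emptyset$, we get $\Phi\le C\tau K=o(K)$. By (7), $|U_1|\ge K/5$, so $\mu_1\ge3/4$. Moreover, either $\mu_0\le1/4$ or $|U_0|\le4|\mathcal B|=o(k)$.

If Prune is called, Lemma 2 thus applies with $\kappa=o(k)$. Here the first term of (2) enters:
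$$H\Phi\le C\ell^{3/4}\sqrt r\;H\sqrt K\le C\ell^{3/4}\sqrt r\,(E/\ell^{17})^{3/2}\le Cr^2\ell^{-24}.$$
The right side of (11) is therefore $o(k)$.

The values of $k$ at which Prune is called sum to at most $16k_0$. All calls together remove $o(k_0)$ elements of $S$, so $|T\triangle S|\le k_0$ persists. Whether or not Prune is called, the new $T$ has $|T\setminus S|\le k/8$.

Let $A'$ be the new working set. We have $|A'\setminus S|\le k/8+|\mathcal B|$. By (8),
$$|S\setminus A'|\le C\tau k_0+CH\ell^2+|\mathcal B|=o(k),$$
because $\tau k_0/k=\sqrt{E/r}\,\ell^{-1/4}$. On $S\setminus A'$ we have $|a_i|\le\tau$, so Lemma 1 gives
$$\gamma(A')\le\Gamma+2k\tau^2+Crk\ell/K=o(r^2/K).$$
Thus $A'$ is admissible at scale $r/2$, and the induction reaches $r_*$.

*Output.* If $r_*>8E$, Lemma 1 bounds the error by
$$Cr_*+\gamma(A)\le Cr_*^2/E\le C\ell K\Gamma/E.$$

Otherwise $k=8E/\ell^2$, and the last step is modified CS [10]. There are $e^{o(E)}$ sets $A$ with $|A\triangle S|\le2k$. For each, projecting out $F_A$ leaves a Gaussian system with $M-|A|\in[E/2,2E]$ rows, which we divide by $\sqrt{M-|A|}$. Except with probability $e^{-cE}$, three statements hold:

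- The matrix has restricted isometry constant of order $2k$ at most $1/3$.
- The contribution of $w$ and $x_{S^c}$ has squared norm at most $2\Gamma$.
- Least squares on $A$ has error at most $CK\gamma(A)/E$, by (1).

They therefore hold for all these sets at once.

When this isometry constant is below $\sqrt2-1$, basis pursuit denoising recovers a $k$-sparse vector to within a constant times the noise bound [27]. We solve the program to accuracy $N^{-3}$. Keeping the $k$ largest entries at most doubles the error. The enlarged set $A'$ thus has $|A'\triangle S|\le2k$ and
$$\|x_{S\setminus A'}\|\le C\sqrt\Gamma+CN^{-3}.$$
By (4), the left side is either zero or at least $N^{-2}$. Hence $\gamma(A')\le C\Gamma$, and least squares on $A'$ gives (3). ∎

## VI. Hard Instances

We now prove Theorem 2. The RBM will hide the zeros of the signal among its naturally small entries. Notation in this section is local.

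For a sufficiently small $\epsilon>0$, set
$$L=\lfloor N^{\mathsf h-\epsilon}\rfloor,\quad d=\lfloor N^\epsilon\rfloor,\quad p=2\lfloor d^{1/3}\rfloor,\quad\sigma=N^{(\mathsf e-1)/2-\epsilon},$$
$$N_0=\lfloor N/L\rfloor,\quad q=\nu([-\sigma,\sigma]),\quad n=\lfloor qN_0/2\rfloor,\quad u=\lfloor\sqrt n\,N^{-\epsilon}\rfloor.$$
Then $n\asymp N^{(1+\mathsf e)/2-\mathsf h}$ and $Lu\asymp N^{(1+\mathsf e+2\mathsf h)/4-2\epsilon}$. Because $\mathsf h<\mathsf e<(1+2\mathsf h)/3$, we can choose $\epsilon$ so that
$$u\ge d^3,\qquad N^\epsilon E\le Lu=o(N).$$
Let $\nu_0$ be $\nu$ conditioned on $[-\sigma,\sigma]$, and put $K=N-Lu$ and $\Gamma=Lu\sigma^2$. The error allowed in Theorem 2 is
$$R:=N^\epsilon K\Gamma/E\le2LuN^{-\epsilon}.\tag{13}$$

**The machine.** It has $L$ independent blocks, each with $N_0$ visible and $d$ hidden units. For each block, draw a uniform matrix $G\in\{0,1\}^{N_0\times d}$ and plant a $u\times p$ submatrix of ones. Give the block the weight $\exp\big(2N\sum_i(1-s_i)\psi_i(h)\big)$, where
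$$\psi_i(h)=|h|-p/2-d\sum_jh_j(1-G_{ij}).$$
This is an RBM with parameters of polynomial size. Leftover visible units receive the bias $2N$.

Say that row $i$ *covers* $h$ if $G_{ij}=1$ wherever $h_j=1$. The maximum over $s$ of $\sum_i(1-s_i)\psi_i(h)$ equals $(|h|-p/2)_+$ times the number of covering rows. With probability $1-o(1)$, the following hold in every block:

- No unplanted row covers the planted column set.
- At most $d$ unplanted rows cover any $h$ with $|h|>p/2$.
- If $h$ contains $j\ge1$ unplanted columns, at most $u2^{-j}+\sqrt{ud}$ planted rows cover it.

The failure probabilities per block are at most $N2^{-p}$, $2^d(N2^{-p/2})^d$ and $2^de^{-2d}$, respectively.

The planted column set scores $up/2$. A proper subset of it scores at most $(p/2-1)(u+d)$. Any other $h$ scores at most $u(p/4+1/2)+2u$. For large $N$, both bounds are below $up/2$.

The ground state is therefore unique, and its zeros are exactly the planted rows. The scores are integers, so all other states have total probability at most $2^{2N}e^{-2N}$. This proves part 1.

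**Simulating the measurements.** Suppose that an algorithm contradicts part 2. Given $L$ matrices in $\{0,1\}^{n\times d}$, one per block, run the following experiment.

1. In each block, choose $u$ positions uniformly. Draw $x_i$ from $\nu_0$ there and from $\nu$ everywhere else, including the leftover units. Then forget the chosen positions.
2. Reject if some block has fewer than $n$ entries with $|x_i|\le\sigma$. Otherwise, place the $n$ input rows at uniformly random distinct positions among these entries, and fill the other rows of $G$ uniformly.
3. Build the RBM, draw $F$, and run the algorithm with $y=Fx$. Accept if $\|\hat x-x\|^2\le R$.

Let $f$ be the acceptance probability as a function of the inputs.

Suppose an input has law $\mathsf P$. Given $x$, its planted rows land on a uniform $u$-subset of the small entries. This is also the conditional law of the forgotten positions, so the block has the intended joint law. Rejection in step 2 has probability at most $Le^{-cn}$. Hence
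$$\mathsf P^{\otimes L}(f)\ge1/2-o(1).\tag{14}$$

**Lemma 4.** *Let $\delta=1/\log N$. Suppose the inputs are independent, with law $\mathsf Q$ in a set $J$ of at least $\delta L/2$ blocks and law $\mathsf P$ elsewhere. For large $N$, the acceptance probability is at most $4^{-L}$.*

*Proof.* Ignoring rejection only increases this probability. In a block of $J$, the matrix $G$ is then independent of $x$. The likelihood ratio of that block of $x$ with respect to $\nu^{\otimes N_0}$ has second moment
$$\mathbb E\,q^{-|I\cap I'|}\le\Big(1+\frac{u}{qN_0}\Big)^u\le e,$$
where $I,I'$ are independent uniform $u$-subsets. By Cauchy–Schwarz, the acceptance probability is at most $(e^Lp_0)^{1/2}$. Here $p_0$ is the success probability when the blocks of $J$ have i.i.d. standard Gaussian entries.

In that model, condition on the RBM, on $F$, and on the positions and values of the planted entries outside $J$. The other $K+|J|u$ entries are i.i.d. Gaussian. Observing $y$ leaves an independent standard Gaussian component of dimension
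$$m=|J|u-E\ge\delta Lu/4.$$
A centered ball has the largest Gaussian measure among balls of its radius. By (13),
$$p_0\le\Pr(\chi_m^2\le R)\le(eR/m)^{m/2}\le e^{-m}.$$
The claim follows because $m/L\to\infty$. ∎

**From many blocks to one.** A hybrid argument alone would give a test with advantage about $1/L$, which does not contradict the conjecture. We amplify it with the minimax argument behind the hard-core lemma [28], [29].

Take any probability laws $\mathsf P'\le\mathsf P/\delta$ and $\mathsf Q'\le\mathsf Q/\delta$, and put
$$\tilde{\mathsf P}=(\mathsf P-\delta\mathsf P')+\delta\mathsf Q'.$$
Expand $\tilde{\mathsf P}^{\otimes L}$ according to the set $J$ of blocks that use the second summand. The terms with $|J|<\delta L/2$ have total mass $o(1)$. Each remaining term is dominated by a law covered by Lemma 4. Thus
$$\tilde{\mathsf P}^{\otimes L}(f)\le o(1)+2^L4^{-L}.$$

Compare this with (14), replacing one block at a time. We obtain a function $\varphi$, formed by freezing all but one argument of $f$, such that
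$$\mathsf P'(\varphi)-\mathsf Q'(\varphi)\ge1/(4L).$$
There are finitely many such functions, and the pairs $(\mathsf P',\mathsf Q')$ form a compact convex set. By the minimax theorem, a single mixture $\bar\varphi$ satisfies this inequality for every pair.

Choose $\mathsf P'$ to be the normalized mass $\delta$ of $\mathsf P$ on which $\bar\varphi$ is smallest. Choose $\mathsf Q'$ to be the normalized mass $\delta$ of $\mathsf Q$ on which it is largest. Then $\bar\varphi\ge\mathsf P'(\bar\varphi)$ with $\mathsf P$-probability at least $1-\delta$, and $\bar\varphi\le\mathsf Q'(\bar\varphi)$ with $\mathsf Q$-probability at least $1-\delta$.

By Hoeffding's inequality, some average of $O(L^2nd)$ frozen functions is within $1/(20L)$ of $\bar\varphi$ on all $2^{nd}$ inputs. Supply their frozen arguments as advice, together with the midpoint of the two thresholds. Repeating the experiment polynomially many times evaluates this average to within $1/(20L)$, with probability $1-o(1)$. Comparing it with the midpoint distinguishes $\mathsf P$ from $\mathsf Q$ with total error $2\delta+o(1)$.

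Since $u=o(\sqrt n)$, $p=o(\sqrt d)$, and $n$ and $d$ grow as positive powers of $N$, this contradicts the conjecture. Theorem 2 follows. ∎

## VII. Conclusion

For $K=\Theta(N)$ and i.i.d. non-zero values, an RBM support prior with arbitrary weights of polynomial size brings efficient reconstruction to within $\tilde O(K^{1/3}H^{2/3}+V)$ Gaussian measurements of $M=K$, provided $H+V\le N/\mathrm{polylog}\,N$. Under the bipartite planted clique conjecture, the first term is optimal in the exponent for stable reconstruction. A hard phase then remains between an excess of $H$ and an excess of $K^{1/3}H^{2/3}$.

These results are asymptotic. The logarithmic factors are not optimized, and (2) does not cover the machines used in the experiments of [6]. The lower bound uses approximately sparse signals with $K/N\to1$, and a decoder that sees the weights but no training examples. It remains open whether the same barrier holds for exactly sparse noiseless signals, and whether the message passing of [5], [6] can attain it.
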